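# Specific heat at unit temperature stays bounded under ordered sampling of planar populations with short-range dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A specific heat that grows with the number of recorded neurons has been read as evidence that the retina is critical. Random subsampling can produce this growth from ordinary correlations. Simulations suggest that the growth stops if correlations have limited range and neighbouring cells are added in spatial order. Is this a feature of the simulated circuit, or a general law?

Here we prove that the specific heat at unit temperature stays bounded on square patches of any planar population of binary neurons with short-range dependence. The hypothesis is that the Rényi mutual information between two groups of cells is at most a sum of pair terms decaying as distance$^{-\gamma}$, with $\gamma>4$. No Gibbs, latent-variable or circuit structure is assumed. If the population is also stationary, the specific heat converges and the log-probabilities obey a central limit theorem. If dependence has finite range, the bound is a universal constant times the number of cells within that range. Boundedness can fail at $\gamma=4$, in three dimensions, and for the height of the peak of the heat curve.

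## 1 Introduction

Models fitted to retinal recordings show two signatures of criticality: their specific heat grows with population size, and it peaks near the temperature $T=1$ of the data [1, 2]. Common input can generate such signatures without tuning [3–5]. Nonnenmacher et al. [6] reproduced both in a feed-forward retina model and traced them to random subsampling. Later studies compared intrinsic with input-driven criticality [7] and explained why mean-field fits approach a phase transition [8].

Nonnenmacher et al. also tried a different protocol, in which the population grows by adding neighbouring cells. In their simulations the specific heat then saturated once the patch was much larger than the range of the correlations. If this held for every short-range population, ordered sampling would make the specific heat a valid test: divergence would exclude all short-range explanations at once.

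The difficulty is that the specific heat is the variance of $\log P(\mathbf x)$ per cell, and $\log P$ need not be a sum of short-range interactions even when distant cells are exactly independent. The closest results we know require one dimension or additional structure. Central limit theorems for $\log P$ hold for mixing sequences [9, 10]. Concentration bounds for $\log P$ hold for classes of Gibbs fields [11], and there are concentration bounds for fields coded from independent inputs [12]. However, a field with finite dependence range need not be a finite-range function of independent inputs [13].

We prove saturation in the plane from decay of dependence alone. The plane is the borderline case. Cutting a patch of side $L$ in two changes $\log P$ by an amount of order $L$, which is also the size of the fluctuations to be bounded. Every scale could therefore contribute as much as the final answer. We show that all scales together draw on one finite quantity, the mutual information per unit length across a line.

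## 2 Results

### 2.1 Short-range dependence must be defined for groups of cells

Each site of $\mathbb Z^2$ carries $b$ binary cells. Irregular mosaics of bounded density are included by binning cells and padding with silent ones. For a finite set $A$ of sites, let
$$F(A)=-\log P(\mathbf x_A).$$
Ordered sampling selects an $L\times L$ patch $\Lambda$, with $n=bL^2$ cells. As in [1, 6],
$$P_T(\mathbf x_\Lambda)\propto P(\mathbf x_\Lambda)^{1/T},\qquad c_n(T)=\frac1n\operatorname{Var}_{P_T}[\log P_T].$$
In particular, $c_n(1)=\operatorname{Var}F(\Lambda)/n$.

Pairwise correlations cannot control this quantity: it can grow linearly in $n$ when all pairs of cells are independent (S4.2). We therefore use the Rényi mutual information of order two,
$$I_2(A;B)=\log\sum_{\mathbf x_A,\mathbf x_B}\frac{P(\mathbf x_A,\mathbf x_B)^2}{P(\mathbf x_A)P(\mathbf x_B)}.$$
A population has **decay exponent $\gamma$** if, for some constant $a$ and all disjoint finite $A,B$,
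$$I_2(A;B)\le w(A,B):=a\sum_{u\in A,\,v\in B}|u-v|^{-\gamma}.\tag{1}$$
It has **range $m$**, for an integer $m\ge1$, if $\mathbf x_A$ and $\mathbf x_B$ are independent whenever $\operatorname{dist}(A,B)>m$. Distances are in the maximum norm.

### 2.2 Specific heat saturates in the plane

**Theorem 1.** *Suppose that a planar population satisfies (1) with $\gamma>4$.*

*(a) For all $L$, $c_n(1)\le C$, where $C$ depends only on $a,b,\gamma$.*

*(b) If the population is stationary, then $c_n(1)$ converges to a limit $c_\infty\in[0,\infty)$, and*
$$\frac{F(\Lambda)-\mathrm EF(\Lambda)}{\sqrt n}\ \Longrightarrow\ \mathcal N(0,c_\infty).$$

Part (a) allows arbitrary heterogeneity, higher-order correlations and forbidden patterns. Part (b) gives the Gaussian correction to the Shannon–McMillan theorem for these fields. The proofs are in Methods, S1 and S2.

### 2.3 The dependence range bounds the heat curve around unit temperature

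**Theorem 2.** *There is an absolute constant $C$ such that every planar population of range $m$ satisfies, for all $L$,*
$$c_n(1)\le Cbm^2,\tag{2}$$
$$\log \mathrm E\,e^{\lambda(F(\Lambda)-\mathrm EF(\Lambda))}\le Cbm^2\lambda^2n\qquad(\lambda\le1),\tag{3}$$
$$\frac1{2\delta}\int_{1-\delta}^{1+\delta}c_n(T)\,dT\le Cbm^2\qquad(0<\delta\le\tfrac14).\tag{4}$$

Thus the specific heat is, up to a universal factor, a lower bound on the number of cells within one dependence range. The order $bm^2$ in (2) is attained (S4.2). By (4), a peak confined to a shrinking window around $T=1$ has vanishing area. The proof is in S3.

### 2.4 Feed-forward retina models satisfy the hypothesis

**Proposition 3.** *(a) A population of finite range satisfies (1) for every $\gamma$.*

*(b) Let the spikes at site $v$ be a function of a drive $s_v$, at most $b$ Gaussian inputs, and private randomness, these three sources being independent. Suppose that $s$ has finite range and boundedly many values per site. Suppose that the Gaussian covariance satisfies $\Sigma\succeq\nu I$ with $\nu>0$, and $|\Sigma_{ij}|\le C|u-v|^{-\gamma/2}$ for inputs $i,j$ at distinct sites $u,v$. Then (1) holds.*

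Part (b) covers the retina model of [6], with its exponentially correlated noise, when the checkerboard tiles are independent and the receptive fields are truncated at any finite radius.

### 2.5 The restrictions on decay, dimension and temperature are needed

**Proposition 4.** *(a) There is a stationary planar population with decay exponent $4$ and $c_n(1)\ge c\log n$ for some $c>0$.*

*(b) There are populations on $L\times L\times L$ cubes, with range $1$ and nine cells per site, for which $c_n(1)$ is of order $n^{1/3}$ and the location of the peak tends to $T=1$.*

*(c) For each integer $\kappa\ge1$ there is a stationary planar feed-forward population of range $1$ for which the maximum of $c_n$ diverges on every neighbourhood of $T_c$, where*
$$1/T_c=1+\kappa^{-1}\log_2(1+\sqrt2).$$

The populations in (b) depend on $L$ and are not stationary. They show that Theorems 1(a) and 2 fail in three dimensions. In (c), the heat curve has a true Ising singularity as close to $T=1$ as one wishes, although the circuit has no lateral connections. Both propositions are proved in S4.

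## 3 Materials and Methods

### 3.1 Pointwise mutual information

Decreasing $\gamma$ if necessary, write $\gamma=4+2\varepsilon$ with $0<\varepsilon\le1$. Constants $C$ depend only on $a,b,\gamma$ unless stated otherwise, and $\operatorname{sd}$ denotes standard deviation.

For disjoint $A,B$, let
$$i(A;B)=F(A)+F(B)-F(A\cup B).$$
Its mean is the Shannon mutual information. Summing over patterns also gives, for $A'\subset A$,
$$F(A)\ge F(A'),\qquad \mathrm E\,e^{F(A)-F(A')}\le2^{b|A\setminus A'|}.\tag{5}$$

**Lemma 5.** *(i) One can write $i(A;B)=i'+i''$ with $0\le i'\le w(A,B)$ and $\|i''\|_2\le2$.*

*(ii) The correlation between a function of $\mathbf x_A$ and a function of $\mathbf x_B$ is at most $2\sqrt{w(A,B)}$ in absolute value.*

*(iii) Let $U,V$ be disjoint, and let $U_j\subset U$, $V_j\subset V$ for $1\le j\le r$. Suppose that the sets $W_j=U_j\cup V_j$ are disjoint and $w(W_j,W_1\cup\dots\cup W_{j-1})\le w_0$. Then the negative part of*
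$$Z=i(U;V)-\sum_j i(U_j;V_j)$$
*has mean at most $2+3r(w_0+2)$. In particular, for bounded $w_0$,*
$$0\le\mathrm E|Z|\le\mathrm EZ+Cr.$$

*Proof.* (i) We have $\mathrm Ee^{i}\le e^w$ and $\mathrm Ee^{-i}\le1$. Hence $P(i>w+s)$ and $P(i<-s)$ are at most $e^{-s}$. Let $i'$ be $i$ clipped to $[0,w]$.

(ii) Under the product of the marginals, the likelihood ratio has variance $e^{I_2}-1$. By Cauchy–Schwarz the correlation is at most $\min(1,\sqrt{e^w-1})\le2\sqrt w$.

(iii) Put $U'=\bigcup U_j$ and $V'=\bigcup V_j$. For $D=i(U;V)-i(U';V)$,
$$\mathrm Ee^{-D}\le\sum\frac{P(\mathbf x_U)P(\mathbf x_{U'},\mathbf x_V)}{P(\mathbf x_{U'})}=1,$$
so the negative part of $D$ has mean at most $1$. The same holds for $i(U';V)-i(U';V')$. Finally, adding one piece at a time and using (i), each of $F(U')$, $F(V')$ and $F(U'\cup V')$ differs from the sum over its pieces by at most $r(w_0+2)$ in $L^1$. ∎

### 3.2 Geometric bounds

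We identify a region of $\mathbb R^2$ with the sites that it contains. Let $\ell\ge1$.

- **(G1)** If $U$ is convex with diameter $O(\ell)$, then $w(U,U^c)\le C\ell$. Indeed, at most $C\ell|h|$ sites leave $U$ under a shift $h$, and $\sum_{h\ne0}|h|^{1-\gamma}<\infty$.

- **(G2)** If $U$ has diameter $O(\ell)$ and $\operatorname{dist}(U,V)\ge r\ge1$, then $\sqrt{w(U,V)}\le C\ell r^{-1-\varepsilon}$. If $V$ also has diameter $O(\ell)$, then $\sqrt{w(U,V)}\le C\ell^2r^{-2-\varepsilon}$. Both follow by summing (1).

- **(G3)** Let $U$ lie in a half-plane. Let $V$ lie in a right-angled cone whose apex $o$ is on the boundary of that half-plane and whose axis is the outward normal. Then $w(U,V)\le C$. Indeed, $|u-v|^2\ge c(1+|u-o|)(1+|v-o|)$ and $\sum_u(1+|u-o|)^{-2-\varepsilon}\le C$.

### 3.3 A multiscale decomposition of the log-probability

We approximate $F$ by contributions of squares, corrected along their edges, in the spirit of Kikuchi's cluster method [14]. We average over shifts of a dyadic grid, a device used for example in [15].

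In this section and S1, $\Lambda$ may be any subset of an $L\times L$ patch, and every region is intersected with $\Lambda$. We use only positions for which no site lies on the boundary of a region. This excludes a null set of shifts.

For an axis-parallel segment $e$, its **diamond** is the square with diagonal $e$. The segment splits the diamond into two triangles $e^+$ and $e^-$. Define
$$t(e)=i(e^+;e^-),\qquad \Delta_r(e)=t(e)-\sum_{j=1}^rt(e_j),$$
where $e_1,\dots,e_r$ are the equal parts of $e$. Neighbouring diamonds touch only at a corner, so (G3) and Lemma 5(iii) give
$$\mathrm E|\Delta_2(e)|\le\mathrm E\Delta_2(e)+C.\tag{6}$$

Next let $U,V$ be rectangles on opposite sides of $e$, each with side $e$ and with depth between $|e|/2$ and $|e|$. Let $\hat e$ be the segment of length $4|e|$ whose second quarter is $e$. Then
$$\mathrm E|i(U;V)-t(e)|\le\mathrm E[i(U;V)-t(e)]+C\le\mathrm E\Delta_4(\hat e)+C'.\tag{7}$$
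The first inequality is Lemma 5(iii), since $U\cup V$ contains the diamond of $e$. For the second, the diamond of $\hat e$ contains $U\cup V$ and the diamonds of the other three quarters. Apply Lemma 5(iii) and (G3) to these four pieces, starting with $U\cup V$ and proceeding outwards.

Fix a translate of the nested dyadic grids. Summing over the squares $Q$ and edges $e$ of the grid with mesh $2^k$, set
$$F_k=\sum_QF(Q)-\sum_et(e),\qquad R_k=F(\Lambda)-F_k.$$

Let $\ell=2^k$. Cut each square of side $2\ell$ along its vertical median, and then cut both halves horizontally. The definition of $i$ gives the exact identity
$$R_{k+1}-R_k=F_k-F_{k+1}=\sum_{Z\in\mathcal Z_k}Z,\tag{8}$$
where $\mathcal Z_k$ consists of:

- $\Delta_2(e)$ for each edge and each vertical median of the squares of side $2\ell$;
- $i(U;V)-t(e)$ for each of the three cuts $e$ in each such square, where $U,V$ are the rectangles separated by that cut.

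These terms form six families, each indexed by a translate of $2\ell\mathbb Z^2$. Each term depends on a region of diameter $O(\ell)$, and has $\operatorname{sd}Z\le C\ell$ by (G1) and Lemma 5(i). For all but $C(L/\ell+1)^2$ terms, all regions appearing in (6) or (7) miss $\Lambda$.

## 4 Discussion

Random subsampling lets ordinary correlations produce a growing specific heat [6]. Under ordered sampling of a planar population, unbounded growth at $T=1$ has a definite meaning: condition (1) fails for every $\gamma>4$. This does not identify the source of the long-range dependence, which could be the stimulus or the circuit. The result resembles the bound of Chayes et al. [16], which limits critical exponents in systems with local disorder.

The value at $T=1$ should be reported separately from the height of the peak. A short-range feed-forward circuit can make the peak diverge, but not the value at $T=1$. Proposition 4(b) also shows that the test does not carry over to three-dimensional volumes without further assumptions.

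Two limitations remain. First, the theorems concern the distribution whose specific heat is computed. If that is a fitted maximum entropy model, the hypothesis must hold for the fit, and we have not shown that a fit inherits it from the data. Second, we have not evaluated the constant in Theorem 2, which would be needed to test a single recording of fixed size.

# Supporting Information

## S1 The specific heat is bounded

Let $\sigma$ be the smallest number such that $\operatorname{sd}F(U)\le\sigma\ell$ whenever $U\subset\Lambda$ fits in an $\ell\times\ell$ patch. It is finite because $\Lambda$ is finite. We will show that $\sigma^2\le C(1+\sigma)$.

### S1.1 Each term has small covariance with the coarser scales

The important feature of the next bound is that its leading term contains $\mathrm E|Z|$ rather than $\operatorname{sd}Z$.

**Lemma 6.** *For $Z\in\mathcal Z_k$, $\ell=2^k$ and $j\in\{k,k+1\}$,*
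$$|\operatorname{Cov}(Z,R_j)|\le C\ell\,(\mathrm E|Z|+1)+C(1+\sigma)\ell^{2-\varepsilon}.$$

*Proof.* Choose a closed square $B$, made of a bounded number of grid squares of side $2\ell$, such that the region of $Z$ is at distance at least $6\ell$ from $B^c$. Using the grid of mesh $2^j$, split $R_j$ into
$$R^{\rm near}=F(B)-\sum_{Q\subset B}F(Q)-i(B;B^c)+\sum_{e\subset B}t(e),$$
$$R^{\rm far}=F(B^c)-\sum_{Q\not\subset B}F(Q)+\sum_{e\not\subset B}t(e).$$

*Near part.* Adding the squares of $B$ one at a time shows that $R^{\rm near}$ is a signed sum of boundedly many pointwise mutual informations. Each has $w\le C\ell$ by (G1). Split each as in Lemma 5(i). Since $|i'-\mathrm Ei'|\le C\ell$,
$$|\operatorname{Cov}(Z,i')|\le C\ell\,\mathrm E|Z|,\qquad|\operatorname{Cov}(Z,i'')|\le2\operatorname{sd}Z\le C\ell.$$

*Far squares and edges.* For $r\ge1$, there are $O(r)$ such terms at distance between $r\ell$ and $(r+1)\ell$ from the region of $Z$, and none are closer than $\ell$. Each has standard deviation at most $C(1+\sigma)\ell$. By Lemma 5(ii) and (G2), its correlation with $Z$ is at most $C\ell^{-\varepsilon}r^{-2-\varepsilon}$. Together they contribute at most $C(1+\sigma)\ell^{2-\varepsilon}$.

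*The term $F(B^c)$.* Let $B_r$ be $B$ dilated by $2^r$ about its centre. Then $F(B^c)$ is the finite sum over $r\ge0$ of
$$F(B_r^c)-F(B_{r+1}^c)=F(B_{r+1}\setminus B_r)-i(B_{r+1}\setminus B_r;B_{r+1}^c).$$
This variable has standard deviation at most $C(1+\sigma)2^r\ell$. It depends only on $B_r^c$, so its correlation with $Z$ is at most $C\ell(2^r\ell)^{-1-\varepsilon}$. Its covariance with $Z$ is therefore at most $C(1+\sigma)\ell^{2-\varepsilon}2^{-r\varepsilon}$ in absolute value. Sum over $r$. ∎

### S1.2 The first moments telescope across scales

Choose $K$ with $2^K\ge L$, and let $\langle\cdot\rangle$ denote the average over a uniform shift of the grids in $[0,2^K)^2$. For a segment $e$ of length $\ell$ and orientation $o$ (horizontal or vertical), put
$$\tau_o(\ell)=\frac1\ell\int_{\mathbb R^2}\mathrm E\,t(e+y)\,dy.$$
By (G1) and the definition of $\Delta_r$,
$$0\le\tau_o(\ell)\le C(L+\ell)^2,\qquad\int\mathrm E\Delta_r(e+y)\,dy=\ell\,[\tau_o(\ell)-\tau_o(\ell/r)].\tag{9}$$

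The average of a sum over a uniformly shifted copy of $2\ell\mathbb Z^2$ equals $(2\ell)^{-2}$ times the corresponding integral. Apply this to the six families in $\mathcal Z_k$, using (6), (7) and (9). For $\ell=2^k<2^K$ we obtain
$$\Big\langle\sum_{Z\in\mathcal Z_k}\ell\,\mathrm E|Z|\Big\rangle\le\sum_o\sum_{p=0}^2\alpha_{o,p}\big[\tau_o(2^{p+1}\ell)-\tau_o(2^p\ell)\big]+C\ell\,(L/\ell+1)^2.\tag{10}$$
Here the $\alpha_{o,p}\ge0$ are numerical constants that do not depend on $k$. The differences therefore telescope when summed over $k$.

### S1.3 Proof of Theorem 1(a)

By (8),
$$\operatorname{Var}R_k-\operatorname{Var}R_{k+1}=-\sum_{Z\in\mathcal Z_k}\operatorname{Cov}(Z,R_k+R_{k+1}).$$
Insert Lemma 6 and (10), and sum over the levels $k,\dots,K-1$. Since $\ell\le\ell^{2-\varepsilon}$,
$$\begin{aligned}\langle\operatorname{Var}R_k\rangle\le{}&\langle\operatorname{Var}R_K\rangle+C\sum_{o,p}\alpha_{o,p}\big[\tau_o(2^{K+p})-\tau_o(2^{k+p})\big]\\&+C(1+\sigma)\big(2^{-\varepsilon k}L^2+2^{(2-\varepsilon)K}\big).\end{aligned}\tag{11}$$

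At most four squares of side $2^K$ meet $\Lambda$. Hence $R_K$ is a signed sum of boundedly many pointwise mutual informations with $w\le CL$, and $\operatorname{Var}R_K\le CL^2$. Taking $k=0$ and $L\le2^K<2L$ in (11), and using (9), gives
$$\langle\operatorname{Var}R_0\rangle\le C(1+\sigma)L^2.$$

The variable $F_0$ is a sum of $O(L^2)$ local terms. They have bounded variances by (5), and summable covariances by Lemma 5(ii) and (G2). Thus $\operatorname{Var}F_0\le CL^2$, and
$$\operatorname{Var}F(\Lambda)\le C(1+\sigma)L^2.$$
The same argument applies to every subset of $\Lambda$, with its own side length. Hence $\sigma^2\le C(1+\sigma)$, and so $\sigma\le C$. ∎

## S2 Convergence and Gaussian fluctuations in stationary populations

We now prove Theorem 1(b). Here $\Lambda$ is the full patch, and $t_\infty(e)$ denotes $t(e)$ computed without intersecting with $\Lambda$.

### S2.1 The information per unit length has a limit

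Let $e$ and $e'$ be parallel, with $e'$ much longer. There are at least $|e'|/\lceil|e|\rceil-4$ collinear, non-overlapping integer translates of $e$ that lie between the same two lattice lines as $e'$ and whose diamonds lie in the diamond of $e'$. Stationarity, (G3) and Lemma 5(iii) give
$$\liminf_{\ell\to\infty}\ \inf_{|e'|=\ell}\frac{\mathrm Et_\infty(e')}{\ell}\ge\frac{\mathrm Et_\infty(e)-C}{\lceil|e|\rceil}.$$
Take the supremum over positions of $e$ and the upper limit as $|e|\to\infty$. It follows that $\mathrm Et_\infty(e)/|e|$ tends to a limit $J_o$, uniformly in position. The limit is finite by (G1). Consequently
$$\lim_{\ell\to\infty}\lim_{L\to\infty}\tau_o(\ell)/L^2=J_o.\tag{12}$$

### S2.2 The coarse scales are negligible

Fix $M\ge1$ and choose $ML\le2^K<2ML$.

A line of orientation $o$ cuts $\Lambda$ into parts contained in two adjacent squares of side $L$. By (7) for the full population, their Shannon mutual information is at most $J_oL+o(L)$. By monotonicity of mutual information, this bounds $\mathrm Et(e)$ for every segment $e$ on that line.

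For $|e|=\ell$, the shifts $y$ for which $t(e+y)$ does not vanish identically occupy area at most $L(\ell+L)$. Therefore
$$\tau_o(2^{K+p})\le(J_o+o(1))(1+1/M)L^2.$$

Moreover, $R_K=0$ unless a line of the coarsest grid cuts $\Lambda$, which has probability at most $2/M$. So $\langle\operatorname{Var}R_K\rangle\le CL^2/M$.

Insert these bounds and (12) in (11). The left side does not depend on $M$, because $R_k$ depends on the shift only modulo $2^k$. Letting $L$, then $M$, then $k$ tend to infinity gives
$$\lim_{k\to\infty}\limsup_{L\to\infty}\langle\operatorname{Var}R_k\rangle/L^2=0.\tag{13}$$

### S2.3 The fine scales are Gaussian

Fix $k$. Apart from $O(L)$ boundary terms, $F_k$ is a sum over a periodic family of local terms with summable covariances. Hence $\operatorname{Var}F_k/L^2$ converges for each shift, and is bounded uniformly in the shift. So $\langle\operatorname{sd}F_k\rangle/L$ converges. Since
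$$|\operatorname{sd}F(\Lambda)-\langle\operatorname{sd}F_k\rangle|\le\langle\operatorname{Var}R_k\rangle^{1/2},$$
equation (13) shows that $c_n(1)$ converges.

For the limit law we use a doubling argument of the kind in [17]. Assign each term of $F_k$ to the centre of its region, and let $S(U)$ be the centred sum of the terms assigned to $U$. Its variance is at most $C_k$ times the number of terms.

Let $U,V$ be adjacent rectangles with sides of order $\ell$, where $\ell$ is large in terms of $k$, and put $\eta=\varepsilon/5$. For 1-Lipschitz functions $f,g$,
$$|\operatorname{Cov}(f(S(U)),g(S(V)))|\le C_k\ell^{2-\eta}.\tag{14}$$
To see this, remove from $U$ a strip of width $\ell^{1-2\eta}$ along $V$. By Cauchy–Schwarz this changes the covariance by at most $C_k\ell^{2-\eta}$. By Lemma 5(ii) and (G2), the remaining correlation is at most $C_k\ell^{1-(1-2\eta)(1+\varepsilon)}\le C_k\ell^{-\eta}$, and both standard deviations are at most $C_k\ell$.

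Take a square of side $O(L)$ containing all terms, and bisect it repeatedly down to blocks of a fixed large side $\ell_0$. There are $O(L^2/\ell^2)$ cuts at scale $\ell$. By (14), $\mathrm E\exp(\mathrm i\theta(F_k-\mathrm EF_k)/L)$ differs from the product of the block characteristic functions by at most $C_k\theta^2\ell_0^{-\eta}$. Likewise, $\operatorname{Var}F_k$ differs from the sum of the block variances by at most $C_k\ell_0^{-\eta}L^2$.

The block sums are uniformly bounded, because up to translation their terms involve only finitely many sets and patterns. The central limit theorem for independent bounded variables therefore applies to the product. Letting $L\to\infty$ and then $\ell_0\to\infty$ gives, uniformly in the shift,
$$\mathrm Ee^{\mathrm i\theta(F_k-\mathrm EF_k)/L}-e^{-\theta^2\operatorname{Var}F_k/(2L^2)}\to0.$$
For each $L$ choose a shift with $\operatorname{Var}R_k\le\langle\operatorname{Var}R_k\rangle$. Letting $k\to\infty$ and using (13) transfers the conclusion to $F(\Lambda)$. ∎

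## S3 Populations of finite range

We prove Theorem 2. All constants in this section are absolute.

Only the distribution on the patch matters, so we may assume $m\le L$. Grouping sites into $m\times m$ blocks gives a population of range $1$, with $bm^2$ cells per site and side at most $2L/m$. It therefore suffices to treat $m=1$.

### S3.1 The variance

By S4.1, $I_2(A;B)$ is at most $b\log2$ times the number of pairs in $A\times B$ at distance one. Use this quantity as $w$ in Methods and S1.

The constants in (G1), (G3), (6), (7), (9) and (10) are then $O(b)$. In Lemma 6 the far part is independent of $Z$, and the near part contributes at most $Cb\ell(\mathrm E|Z|+1)$. Also, $\operatorname{Var}F_0$ and $\operatorname{Var}R_K$ are $O(b^2L^2)$. Thus
$$\operatorname{Var}F(U)\le Cb^2L^2\tag{15}$$
for every subset $U$ of an $L\times L$ patch. This proves (2).

### S3.2 Exponential moments

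Let $\|Y\|_{\psi}=\inf\{s>0:\mathrm Ee^{|Y|/s}\le2\}$. For independent centred variables, Talagrand's inequality [18, Theorem 6.21] states that
$$\Big\|\sum_j Y_j\Big\|_\psi\le C\Big(\mathrm E\Big|\sum_j Y_j\Big|+\big\|\max_j|Y_j|\big\|_\psi\Big).$$
For $N\ge2$ variables, a union bound shows that the last norm is at most $C\log N\max_j\|Y_j\|_\psi$.

Let $\mu(L)$ be the supremum of $\|F(U)-\mathrm EF(U)\|_\psi$ over subsets of $L\times L$ patches, with $\mu(0)=0$. Fix an integer $r\ge2$. Number the rows and columns from $1$ to $L$, and delete those whose index is divisible by $\lceil L/r\rceil$. At most $r^2$ independent blocks remain.

By (5), the variable $G=F(U)-\sum F(\text{block})$ is nonnegative and satisfies $\mathrm Ee^G\le2^{2brL}$. Jensen's inequality gives $\|G\|_\psi\le2brL$. Together with (15),
$$\mu(L)\le CbrL+C\log r\;\mu(\lceil L/r\rceil-1).$$
Fix $r$ so large that $C\log r\le r/2$. Induction gives $\mu(L)\le CbL$. Expanding the exponential then proves (3), also for subsets of the patch, whenever $|\lambda|bL\le c_0$. Here $c_0\in(0,1]$ is an absolute constant.

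For larger $|\lambda|$ we use another consequence of Jensen's inequality. If $G\ge0$ and $\mathrm Ee^G\le e^{G_0}$, then
$$\mathrm Ee^{\lambda(G-\mathrm EG)}\le e^{|\lambda|G_0}\qquad(\lambda\le1).\tag{16}$$

Suppose that $c_0/(bL)<|\lambda|\le c_0/(4b)$. Delete the rows and columns whose index is divisible by $s=\lfloor c_0/(2b|\lambda|)\rfloor$. This removes at most $2L^2/s$ sites and leaves $O(L^2/s^2)$ independent blocks. The case already proved applies to each block at $2\lambda$. By Cauchy–Schwarz, (5) and (16),
$$\log\mathrm Ee^{\lambda(F(\Lambda)-\mathrm EF(\Lambda))}\le C\lambda^2b^2L^2+C|\lambda|bL^2/s\le C\lambda^2b^2L^2.$$

If $|\lambda|>c_0/(4b)$, apply (16) directly to $G=F(\Lambda)$, with $G_0=bL^2\log2$. This completes the proof of (3).

### S3.3 The heat curve

Let
$$\phi(\beta)=n^{-1}\log\mathrm Ee^{(1-\beta)(F(\Lambda)-\mathrm EF(\Lambda))}.$$
This function is convex, and (3) gives $0\le\phi(\beta)\le Cb(\beta-1)^2$ for $\beta\ge0$. Hence, for $0<h\le1/2$,
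$$|\phi'(1\pm h)|\le\phi(1\pm2h)/h\le4Cbh.$$
Since $c_n(1/\beta)=\beta^2\phi''(\beta)$,
$$\int_{1-\delta}^{1+\delta}c_n(T)\,dT=\phi'\Big(\frac1{1-\delta}\Big)-\phi'\Big(\frac1{1+\delta}\Big)\le Cb\delta.$$
This is (4). ∎

## S4 Examples

### S4.1 Proof of Proposition 3

(a) Let $A'$ consist of the sites of $A$ at distance greater than $m$ from $B$. Then $F(A\cup B)\ge F(A'\cup B)=F(A')+F(B)$, so $i(A;B)\le F(A)-F(A')$. By (5),
$$I_2(A;B)=\log\mathrm Ee^{i(A;B)}\le b\log2\cdot\#\{(u,v)\in A\times B:|u-v|\le m\}.$$

(b) Rényi divergence adds over independent components and does not increase under random maps. It therefore suffices to check (1) for the drive and the Gaussian inputs separately. Part (a) handles the drive.

For Gaussians with canonical correlations $\rho_j$, Mehler's expansion gives $e^{I_2}=\prod_j(1-\rho_j^2)^{-1}$. Put $H=\Sigma_{AB}\Sigma_{BB}^{-1}\Sigma_{BA}$. The Schur complement $S=\Sigma_{AA}-H$ satisfies $S\succeq\nu I$. Hence
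$$I_2=\log\det(I+S^{-1}H)\le\operatorname{tr}(S^{-1}H)\le\nu^{-2}\|\Sigma_{AB}\|_{\rm F}^2,$$
which gives (1). ∎

### S4.2 Mixtures of two uniform distributions

Let $P$ be the equal mixture of the uniform distribution on all patterns and the uniform distribution on a subset containing a fraction $1/\Omega$ of them, with $\Omega\ge2$. Then $P$ takes two values, with ratio $1+\Omega$. For $\beta=1/T$,
$$\operatorname{Var}_{P_T}[\log P_T]=\beta^2\pi_\beta(1-\pi_\beta)\log^2(1+\Omega),\qquad\frac{\pi_\beta}{1-\pi_\beta}=\frac{(1+\Omega)^\beta}{\Omega-1}.\tag{17}$$
At $T=1$ this is of order $\log^2\Omega$. As $\Omega\to\infty$, it tends to zero uniformly outside any neighbourhood of $T=1$.

*Pairwise independence is not enough.* Take three cells per site, and let the subset require even parity at every site. All pairs of cells are independent. Since $\Omega=2^{L^2}$, the specific heat $c_n(1)$ is of order $n$.

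*The order in (2) is attained.* Take independent $m\times m$ blocks, and in each let the subset be the silent pattern. Then $\Omega=2^{bm^2}$ for each block, so $c_n(1)$ is of order $bm^2$ on any union of blocks.

### S4.3 Decay exponent four

Let $g$ be a centred Gaussian field with covariance $\delta_{uv}+(1+\|u-v\|_2^2)^{-1}$. The second term is positive definite, being a mixture of Gaussian kernels. Put $y_v=\mathbf 1[g_v>0]$ and $Y=\sum_{v\in\Lambda}y_v$. The formula
$$\operatorname{Cov}(y_u,y_v)=\frac1{2\pi}\arcsin\operatorname{corr}(g_u,g_v)$$
gives $\operatorname{Var}Y\ge cL^2\log(1+L)$.

Consider the population $y$, and a second population with two cells per site: $y_v$, and $y_v$ times a private fair bit. Their negative log-probabilities differ by $Y\log2$. So the sum of their variances is at least $\frac12(\log2)^2\operatorname{Var}Y$.

Place independent copies of both populations on the same lattice. The variances add, and Proposition 3(b) gives (1) with $\gamma=4$. This proves Proposition 4(a). ∎

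### S4.4 Three dimensions

By the Gilbert–Varshamov bound [19], there is a linear code of length $L$ over $\mathbb F_8$ with distance at least $3L/4$ and dimension at least $cL$. The matrices $z$ whose rows and columns all lie in this code form its product code, of dimension $D$ with $c^2L^2\le D\le L^2$.

For each such matrix, define three symbols per site of the cube by
$$f(u_1,u_2,u_3)=(z_{u_3u_2},\,z_{u_1u_3},\,z_{u_1u_2}).$$
These vectors form a linear space $W$ of dimension $D$.

*Every nonzero $f\in W$ has connected support covering more than half of the sites.* The support is the union, over the entries $z_{ij}\ne0$, of the lines $(\cdot,j,i)$, $(i,\cdot,j)$ and $(i,j,\cdot)$. The first line meets every line $(i',j,\cdot)$, and the second meets every line $(i,j',\cdot)$. So the lines of nonzero entries in a common row or column form a connected set. Any two nonzero rows are both nonzero in some column, which proves connectedness. There are at least $9L^2/16$ nonzero entries, and hence at least $9L^3/16$ sites in the support.

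Encode the three symbols at each site by nine binary cells. Let $P$ be the mixture of S4.2 with subset $W^\perp$, so that $\Omega=8^D$.

Suppose that $\operatorname{dist}(A,B)>1$, with $|B|\le|A|$. The marginal on $A\cup B$ of the uniform distribution on $W^\perp$ is uniform subject to the constraints $f\in W$ supported in $A\cup B$. By connectedness and size, all such $f$ are supported in $A$. Thus $\mathbf x_B$ is uniform and independent of $\mathbf x_A$ in both mixture components, and $P$ has range $1$.

By (17), $c_n(1)$ is of order $D^2/L^3$, that is, of order $n^{1/3}$. Also, $c_n(T)\to0$ uniformly outside any neighbourhood of $1$. This proves Proposition 4(b). ∎

### S4.5 A feed-forward circuit with an Ising singularity

Let the pixels $\xi_v=\pm1$ be independent and fair. At site $v$, one cell reports $\xi_v$. For each of the right and upper neighbours $u$ of $v$, a further $\kappa$ cells spike when $\xi_u+\xi_v+\zeta>0$, where the private noise $\zeta$ is uniform on $(-1,1)$. This population is stationary and has range $1$.

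Given the pixels, the $\kappa$ cells of an edge are deterministic if its two pixels agree, and are independent fair bits otherwise. Let $N(\xi)$ count the disagreeing edges inside $\Lambda$. Then, for $\beta>0$,
$$\sum_{\mathbf x_\Lambda}P(\mathbf x_\Lambda)^\beta=e^{O(L)}\,2^{-\beta L^2}\sum_{\xi_\Lambda}2^{\kappa(1-\beta)N(\xi)},$$
where $e^{O(L)}$ accounts for the edges leaving $\Lambda$.

Up to a factor whose logarithm is linear in $\beta$, the last sum is the Ising partition function with coupling $\frac12\kappa(\beta-1)\log2$. By Onsager's solution [20], its limiting logarithm per site has a second derivative tending to $+\infty$ at coupling $\frac12\log(1+\sqrt2)$. This coupling corresponds to $T_c$.

Suppose that $c_n$ were bounded on a neighbourhood of $T_c$ along a subsequence. Then the second derivatives of $n^{-1}\log\sum P^\beta$ would be uniformly bounded there. After subtracting a fixed quadratic, these functions and their limit would be concave, contradicting Onsager's singularity. This proves Proposition 4(c). ∎
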